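\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Loyal strong core in matching and coalition formation with indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With indifferences and without money, the strong core can be empty and the weak core need not be efficient. Zhang (2025) resolves this conflict in housing markets by restricting when an unaffected agent may join a blocking coalition, and asks about richer environments. We study finite matching and coalition formation markets, and let an unaffected agent join exactly when his current partners do. The resulting \emph{loyal strong core} is Pareto efficient and lies between the two standard cores. It is nonempty whenever the market with transferable utility has a nonempty core for some representation of the firms' preferences and every representation of the other agents' preferences. Consequently, when arbitrary finite menus of contracts are allowed, a technology guarantees a nonempty loyal strong core under weak preferences if and only if it guarantees a nonempty strong core under strict preferences. This extends the existence of Pareto-stable matchings from gross substitutes to domains with complementarities. In marriage markets, the loyal strong core is the smallest always nonempty core defined by a regular participation rule, and it can be reached from any allocation by polynomially many blocking moves.
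\end{abstract}

\section{Introduction}

The theorems of Gale and Shapley (1962) and Shapley and Scarf (1974) show that markets without money can have stable outcomes. When preferences are strict, these outcomes are in the strong core: no coalition can help one member without hurting another. Ties destroy this conclusion. A firm that is indifferent between two applicants for one job can always block with the applicant it did not hire. Retreating to the weak core, where every blocking agent must gain, restores existence but loses Pareto efficiency.

Zhang (2025) traces the difficulty to one question: when may an agent whose welfare is unaffected take part in a block? For housing markets he requires the coalition to own every object that the agent regards as indifferent to his assignment, and he proves that the resulting \emph{rectified strong core} is nonempty. His proof relies on top trading cycles. He observes that the question arises wherever transfers are limited, and he leaves other environments, including two-sided matching, open.

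We answer the question for two-sided matching and coalition formation. Our condition is \emph{loyalty}: an agent who gains nothing does not leave his current partners outside the coalition. Agents who gain are unrestricted. Only current partners are required, so the condition admits more blocks than the direct translation of Zhang's condition, which would require all indifferent partners.

Theorem \ref{thm:exist} derives existence without money from existence with money. Fix utility functions for the firms, if there are any. If the market with transferable utility has a nonempty core for every representation of the remaining agents' preferences, then the original market has a nonempty loyal strong core. The theorem assumes neither two sides nor substitutability.

Theorem \ref{thm:equiv} shows that this is the exact domain of existence at the level of technologies. A technology is either a profile of production functions or a family of feasible coalitions, and markets over it may have arbitrary finite menus of contracts. It guarantees a nonempty loyal strong core if and only if it guarantees a nonempty weak core, and if and only if it guarantees a nonempty strong core under strict preferences. So ties require no additional restriction on the technology.

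In many-to-one matching, loyal strong core allocations are Pareto-stable, that is, weakly stable and Pareto efficient. Kawase and Sato (2026) obtain Pareto-stable matchings when firms' preferences have gross substitutes representations. Corollary \ref{cor} gives our stronger conclusion for every unimodular demand type containing the unit vectors, which allows complementarities. It also covers coalition formation on a tree with arbitrary preferences over colleagues.

For one-to-one markets we prove three further results. The loyal strong core consists exactly of the allocations that can be supported by side payments used only to break ties (Proposition \ref{prop:support}). In marriage markets, every regular participation rule that guarantees existence yields a core containing it (Proposition \ref{prop:tight}). Finally, polynomially many loyal blocks lead to it from any allocation (Proposition \ref{prop:paths}).

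Section \ref{sec:prelim} sets up the model and Section \ref{sec:core} states the main results. Section \ref{sec:find} gives the algorithm. Section \ref{sec:other} compares other solutions and shows which features of the housing market do not carry over. Section \ref{sec:concl} concludes. Proofs are in the appendix.

\paragraph{Related literature}
Pareto-stability is studied by Sotomayor (2011) and Erdil and Ergin (2017). Domani\c{c}, Lam and Plaxton (2017) obtain it from an auxiliary market in which ordinal ranks outweigh transfers. Kawase and Sato (2026) extend that construction to gross substitutes and give a polynomial mechanism that is weakly group strategy-proof for workers. They also show that their outcome resists certain deviations by several firms (their Proposition 6.1). On the gross substitutes domain, Theorem \ref{thm:exist} is therefore close to their analysis, and our side payments are a variant of these auxiliary markets. We dispense with substitutability and make no claim about incentives. Huang (2023) proves existence of stable matchings with complementarities under strict preferences, using a total unimodularity condition on choice functions.

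Kaneko and Wooders (1982) show that the same families of coalitions guarantee a nonempty weak core with and without transfers, and they study replicas. Boros, Gurvich and Vasin (1997) identify these families with normal hypergraphs. The new part of Theorem \ref{thm:equiv} is the implication that leads to the loyal strong core. The reverse direction is a discretization in the style of Kelso and Crawford (1982). Our step of freezing utility levels and invoking a transferable utility result resembles the duality of Baldwin et al.\ (2023).

Two existing concepts are related in spirit. The rejective core of Konovalov (2005) treats gainers and unaffected agents differently in economies with satiation; Braverman et al.\ (2026) prove that it is nonempty for lotteries over objects. The contractual strict core of Sung and Dimitrov (2007) protects those left behind by any deviator, including a gainer, so it need not lie in the weak core.

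\section{Preliminaries}\label{sec:prelim}

\subsection{The model}

A \textbf{market} has a finite set of agents $I$, divided into a possibly empty set of \textbf{firms} $F$ and a set of \textbf{workers} $W$, and a finite set of \textbf{teams} $T$. Team $t$ has a nonempty set of members $N(t)$ that contains at most one firm. Several teams may have the same members, as when a group can cooperate on different terms. Each agent $i$ has exactly one team $\omega(i)$ in which he is alone, and a complete and transitive preference $\succsim_i$ over the teams containing him.

An \textbf{allocation for a coalition} $C\subseteq I$ is a set of teams whose member sets partition $C$. An \textbf{allocation} is an allocation for $I$. We write $\mu(i)$ for the team of $i$ in $\mu$. If $i$ is a worker and $\mu(i)$ contains a firm, that firm is his only \textbf{partner}. In all other cases his partners are the other members of $\mu(i)$. Let $P_i(\mu)$ be the set of his partners. For $x\in\mathbb R^I$ we write $x(C)=\sum_{i\in C}x_i$.

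We use three special cases.

\emph{Labor markets.} A \textbf{labor technology} consists of $W$, $F$, and production functions $Y_f:2^W\to\mathbb R\cup\{-\infty\}$ with $Y_f(\emptyset)=0$. A market over it specifies a finite set of contracts, each naming a worker, a firm and a real wage. A team is a lone worker, or a firm $f$ together with some of its contracts, whose workers are distinct and form a set $S$ with $Y_f(S)>-\infty$. Firms rank teams by output minus wages. Each worker has an arbitrary weak order over his own contracts and being alone. Preferences are \textbf{strict} if these orders are strict and no firm has two teams with equal profit. With one zero-wage contract per pair, this is ordinary many-to-one matching.

\emph{Coalition formation.} A \textbf{coalition technology} is a family $\mathcal B$ of nonempty subsets of $I$ that contains all singletons. A market over it is any market without firms in which $N(t)\in\mathcal B$ for all $t$. Preferences are \textbf{strict} if nobody is indifferent between two teams.

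\emph{One-to-one markets.} Here $I$ is split into sides $A$ and $B$, there are no firms, and each team has at most one member from each side. It is a \textbf{marriage market} if every pair in $A\times B$ has exactly one team.

\subsection{Strong core, weak core and transferable utility}

A coalition $C$ \textbf{weakly blocks} $\mu$ via an allocation $\sigma$ for $C$ if $\sigma(i)\succsim_i\mu(i)$ for all $i\in C$, strictly for at least one. The members with strict preference are \textbf{gainers} and the others are \textbf{unaffected}. The block is \textbf{strong} if all members gain. The \textbf{strong core} is the set of allocations with no weak block, and the \textbf{weak core} is the set with no strong block. An allocation is \textbf{Pareto efficient} if $I$ does not weakly block it.

A many-to-one matching is \textbf{weakly stable} if no worker strictly prefers being alone and no firm can gain by keeping some of its workers and adding a possibly empty set of workers who gain. It is \textbf{Pareto-stable} if it is also Pareto efficient. This leaves some compelling blocks unaddressed.

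\begin{example}[Pareto-stability is too weak]\label{ex:ps}
Each of six agents prefers the partners listed below to being alone, and no other pair has a team.
\[
\begin{array}{lll}
a_1:\ b_2\succ b_1 \qquad& a_2:\ b_2\sim b_3 \qquad& a_3:\ b_3\\
b_1:\ a_1 & b_2:\ a_1\sim a_2 & b_3:\ a_2\succ a_3
\end{array}
\]
The matching $\{a_1b_1,a_2b_2,a_3b_3\}$ is weakly stable. It is Pareto efficient because it is the only one that leaves nobody alone. Yet $a_2$ and $b_2$ can separate by mutual consent and form $a_1b_2$ and $a_2b_3$. Then $a_1$ and $b_3$ gain, and they are the only agents who leave anyone behind.
\end{example}

For a profile $u=(u_i)_{i\in I}$ of utility functions on teams, let $u(t)=\sum_{i\in N(t)}u_i(t)$. In the \textbf{transferable utility (TU) game} of $u$, a coalition is worth the largest total utility of an allocation for it. This game has a nonempty core if and only if there are an allocation $\mu$ and $\pi\in\mathbb R^I$ such that
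\begin{equation}\label{eq:TU}
\pi(N(t))\ge u(t)\quad\text{for all }t\in T,\text{ with equality for }t\in\mu .
\end{equation}
Adding a constant to some $u_i$ does not affect this property.

\begin{definition}
A market is \textbf{TU-stable} if the firms' preferences have representations $u_F$ such that, for all representations $u_W$ of the workers' preferences, the TU game of $(u_F,u_W)$ has a nonempty core.
\end{definition}

Every one-to-one market is TU-stable, because assignment games have nonempty cores (Shapley and Shubik, 1971).

\section{Loyal strong core}\label{sec:core}

\subsection{Definition and main results}

\begin{definition}\label{def:loyal}
A coalition $C$ \textbf{loyally blocks} an allocation $\mu$ via $\sigma$ if
\begin{enumerate}
\item $\sigma$ is an allocation for $C$;
\item $\sigma(i)\succsim_i\mu(i)$ for all $i\in C$, strictly for at least one;
\item $P_i(\mu)\subseteq C$ for every unaffected $i\in C$.
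\end{enumerate}
The \textbf{loyal strong core} is the set of allocations with no loyal block.
\end{definition}

The block in Example \ref{ex:ps} is loyal. A firm that gains may dismiss some workers and keep the rest, since the retained workers' only partner is in the coalition. Hence every loyal strong core matching is weakly stable. Under strict preferences, an unaffected agent keeps his partners, so condition (3) is automatic and the loyal strong core equals the strong core.

\begin{theorem}\label{thm:exist}
The loyal strong core of every TU-stable market is nonempty. In every market, it contains the strong core, is contained in the weak core, and consists of Pareto efficient allocations.
\end{theorem}

To state the converse, we attach TU games to a technology. The feasible groups of a coalition technology are the sets in $\mathcal B$, and a \textbf{worth function} is any $g:\mathcal B\to\mathbb R$ that vanishes on singletons. The feasible groups of a labor technology are the singletons and the sets $\{f\}\cup S$ with $Y_f(S)>-\infty$. Its worth functions vanish on singletons and have the form
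\[
g(\{f\}\cup S)=Y_f(S)+\sum_{w\in S}c_{wf},\qquad c\in\mathbb R^{W\times F}.
\]
A worth function \textbf{has a nonempty core} if some $\pi\in\mathbb R^I$ satisfies $\pi(G)\ge g(G)$ for every feasible group $G$, with equality on a partition of $I$ into feasible groups. For a labor technology, this says that a competitive equilibrium exists when $w$ attaches value $c_{wf}$ to working for $f$.

\begin{theorem}\label{thm:equiv}
For any labor technology or coalition technology, the following are equivalent.
\begin{enumerate}
\item[(a)] Every market over it with strict preferences has a nonempty strong core.
\item[(b)] Every market over it has a nonempty weak core.
\item[(c)] Every market over it has a nonempty loyal strong core.
\item[(d)] Every worth function has a nonempty core.
\end{enumerate}
\end{theorem}

Much is known about (d). A set $\mathcal D$ of integer vectors is \emph{unimodular} if each linearly independent subset extends to an integer basis with determinant $\pm1$. A function $Y_f$ has \emph{demand type} $\mathcal D$ if, at every wage vector where exactly two sets maximize profit, the difference of their indicator vectors lies in $\pm\mathcal D$. Competitive equilibria exist for concave valuations of a common unimodular demand type (Danilov, Koshevoy and Murota, 2001; Baldwin and Klemperer, 2019). Concavity is automatic on subsets of $\{0,1\}^W$, the terms $c_{wf}$ do not change the demand type, and the option of staying alone contributes only unit vectors. Condition (d) also holds when the feasible groups are the connected sets of a tree (Le Breton, Owen and Weber, 1992; Demange, 2004). We obtain:

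\begin{corollary}\label{cor}
The loyal strong core is nonempty in
\begin{enumerate}
\item every labor market whose production functions have a common unimodular demand type containing the unit vectors;
\item every coalition formation market whose teams have member sets that are connected in a fixed tree on $I$.
\end{enumerate}
In particular, a Pareto-stable many-to-one matching exists, with ties on both sides, whenever the firms' preferences have representations as in (1).
\end{corollary}

Case (1) includes gross substitutes. It also includes the gross substitutes and complements of Sun and Yang (2006), where workers form two occupations and are substitutes within an occupation and complements across occupations.

In markets that are not TU-stable, replication restores existence. The \textbf{$k$-fold replica} of a market has $k$ copies of each agent, and a copy of team $t$ for each choice of one copy of each member of $t$. Preferences are inherited.

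\begin{proposition}\label{prop:replica}
For each $n$ there is a positive integer $k_n$ such that, for every market with $n$ agents and every positive multiple $k$ of $k_n$, the $k$-fold replica has a nonempty loyal strong core.
\end{proposition}

\subsection{Side payments as a justification of condition (3)}

Suppose that agent $i$ brings a small sum $u_i(t)>0$ to team $t$, and brings more to teams he likes more. The team divides $u(t)$ into nonnegative shares. Workers use money only to break ties. A gaining worker will then move for nothing, while an unaffected worker must be offered a larger share. A firm cares only about its share.

\begin{definition}
Let $u$ be a positive representation of all preferences. An allocation $\mu$ is \textbf{supported at $u$} if there is $s\in\mathbb R^I_+$ such that
\begin{enumerate}
\item[(S1)] $s(N(t))=u(t)$ for every $t\in\mu$;
\item[(S2)] if all workers in a team $t$ weakly prefer it to $\mu$, and $G(t)$ is the set of its workers who strictly prefer it, then $s(N(t)\setminus G(t))\ge u(t)$.
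\end{enumerate}
\end{definition}

We prove Theorem \ref{thm:exist} by finding a supported allocation. To see the idea in a market without firms, note that the shares of unaffected agents are financed by their current teams. A loyal coalition contains these teams, so it can afford those shares and has money left over. Although support makes no reference to loyalty, in one-to-one markets the two notions agree.

\begin{proposition}\label{prop:support}
In a one-to-one market, an allocation is in the loyal strong core if and only if it is supported at some positive representation. One can test this, and otherwise find a loyal block, in polynomial time.
\end{proposition}

\subsection{Tightness of condition (3)}

In marriage markets, a \textbf{participation rule} $p$ decides whether an unaffected agent may join a coalition. The decision may depend on the sets $A$ and $B$, the agent and his preference, his old and new assignments, and the coalition. The \textbf{$p$-core} is the set of allocations with no weak block whose unaffected members are all admitted. Adapting the regularity conditions of Zhang (2025), we call $p$ \textbf{regular} if it is invariant under relabeling agents within each side, and it admits $i$ whenever the coalition contains $N(t)$ for every $t\sim_i\mu(i)$. Condition (3) is a regular rule.

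\begin{proposition}\label{prop:tight}
If $p$ is regular and the $p$-core is nonempty in every marriage market, then the $p$-core contains the loyal strong core in every marriage market.
\end{proposition}

\section{Finding loyal strong core allocations}\label{sec:find}

The proof of Theorem \ref{thm:exist} uses a fixed point. In one-to-one markets, blocking itself finds a solution. When a block is \textbf{carried out}, its members form their new teams, outsiders who lose a partner become single, and all other teams remain. We call those outsiders \textbf{abandoned}. In a loyal block, only gainers abandon anyone.

Fix $\mu$. A team is \textbf{improving} if all its members weakly prefer it to $\mu$. Let $Z$ be a set of matched $B$-agents. A team is \textbf{absorbed by $Z$} if it contains a member of $Z$ who is indifferent between it and his assignment. The set $Z$ is \textbf{closed} if it absorbs every improving team of every partner of a member of $Z$. The largest closed set $Z(\mu)$ is found by starting from all matched $B$-agents and deleting violators one at a time. An improving team with an $A$-member is \textbf{live} if $Z(\mu)$ does not absorb it. Lemma \ref{lem:chain} in the appendix builds a loyal block from any live team that its $A$-member strictly prefers to $\mu$.

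\begin{center}\textbf{Loyal blocking algorithm}\end{center}
Start from any allocation. In each step, apply the first applicable case.
\begin{enumerate}
\item If a matched $A$-agent strictly prefers a live team to his assignment, carry out the block built from that team.
\item If a single $A$-agent does, carry out the block built from one of his best live teams.
\item Carry out any loyal block. If there is none, stop.
\end{enumerate}

\begin{proposition}\label{prop:paths}
In a one-to-one market, the algorithm reaches the loyal strong core from any allocation in $O(|I|\,|T|^2)$ steps, each computable in polynomial time.
\end{proposition}

Thus, if loyal blocks are drawn uniformly at random and carried out, the market reaches the loyal strong core with probability one. This is a counterpart, with ties and efficiency, of the theorem of Roth and Vande Vate (1990). Treating matched agents before single ones follows Ackermann et al.\ (2011).

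\section{Other cooperative solutions}\label{sec:other}

\subsection{Rectified strong core}

The direct translation of Zhang's condition admits an unaffected agent only if the coalition contains his partners in \emph{every} team indifferent to his current one. Such blocks are loyal. So Theorem \ref{thm:exist} also proves that this version of the rectified strong core is nonempty in TU-stable markets. It does not subsume Zhang's housing theorem, whose condition refers to the owners of objects.

Two features of the housing market do not carry over. First, Zhang argues that an unaffected agent can be compelled to join when he cannot maintain his welfare without the gainers. Admitting all such agents can destroy existence here.

\begin{example}[Compellability]
There are four workers $0,1,2,3$. Besides staying alone, the teams are $t_1,t_2,t_3$, with $N(t_k)=\{0,k,k+1\}$ and indices taken cyclically in $\{1,2,3\}$. Agent $k$ has $t_k\succ_k t_{k-1}\succ_k\omega(k)$, and agent $0$ has $t_1\sim_0t_2\sim_0t_3\succ_0\omega(0)$. The teams are connected in a star, so the loyal strong core is nonempty. But the allocation containing $t_k$ is weakly blocked via $t_{k+1}$, and $0$ cannot maintain his welfare without one of the two gainers. The remaining allocation is strongly blocked.
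\end{example}

Second, in housing markets the rectified strong core equals the strong core whenever the latter is nonempty.

\begin{example}[No coincidence]
In a marriage market where everyone prefers any partner to being alone, let
\[
a_1: b_1\succ b_2,\qquad a_2: b_2\succ b_1,\qquad b_1: a_2\succ a_1,\qquad b_2: a_1\sim a_2 .
\]
The matching $\{a_1b_1,a_2b_2\}$ is in the strong core. The matching $\{a_1b_2,a_2b_1\}$ has exactly one weak block, by $\{a_2,b_2\}$, and that block is not loyal. So the loyal strong core is strictly larger than a nonempty strong core.
\end{example}

By Proposition \ref{prop:tight}, no regular participation rule achieves both existence and coincidence in marriage markets.

\subsection{The core of a balanced game}

Scarf (1967) proves that balanced games have a nonempty weak core. His condition cannot replace TU-stability in Theorem \ref{thm:exist}.

\begin{example}[Balancedness is not enough]
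Three workers are indexed cyclically. Worker $i$ gets utility $1$ from pairing with $i+1$, and $0$ from pairing with $i-1$ or staying alone. A payoff vector that is feasible for all three pairs is nonpositive, and hence feasible for $I$. The other minimal balanced families are partitions, so the game is balanced. However, every allocation leaves some $i$ alone and is loyally blocked by $\{i-1,i\}$. This block also satisfies the translation of Zhang's condition.
\end{example}

\subsection{Myopic stable set}

Zhang (2025) shows that the myopic stable set of Demuynck et al.\ (2019), based on weak blocks, can contain inefficient allocations. In a one-to-one market, let the moves instead consist of carrying out loyal blocks. No move starts in the loyal strong core, and by Proposition \ref{prop:paths} moves lead to it from everywhere. So the myopic stable set for these moves equals the loyal strong core, and is efficient.

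\section{Conclusion}\label{sec:concl}

Requiring unaffected agents to bring their current partners extends the strong core to weak preferences. The extension is nonempty on every labor or coalition technology that guarantees a weak core for all finite menus of contracts. We have not treated infinite sets of contracts, teams with several firms, or ordinally substitutable firms whose market is not TU-stable. Another open question is whether loyal blocking always has a path to the loyal strong core beyond one-to-one markets.

\appendix
\section*{Appendix}

\section{Proofs of Theorem \ref{thm:exist} and Proposition \ref{prop:replica}}

Fix a positive representation $u$ and a number $K>\max_t u(t)$. For a worker $w$, let $r_w(t)$ be the number of his indifference classes strictly below $t$. For a firm $f$, let $r_f(t)=0$. For $z\in\mathbb R_+^I$ define
\[
d_i(t,z)=\max\{0,\;z_i-Kr_i(t)\},\qquad e_t(z)=u(t)-\sum_{i\in N(t)}d_i(t,z).
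\]
Here $d_i(t,z)$ is the share that $i$ needs in team $t$ to reach the target $z_i$, and $e_t(z)$ is what the team has left. For $y\in\mathbb R_+^T$ let $\ell_i(y)=\sum_{t:\,i\in N(t)}y_t$.

\begin{lemma}\label{lem:fixed}
In every market there are $z\in\mathbb R^I_+$ and $y\in\mathbb R^T_+$ such that $\ell_i(y)=1$ for all $i$, $e_t(z)\le0$ for all $t$, and $e_t(z)=0$ whenever $y_t>0$.
\end{lemma}

\begin{proof}
Let $\bar z=K(|T|+1)$. On the box $[0,\bar z]^I\times[0,2]^T$, consider the map that replaces $z_i$ by $z_i+\ell_i(y)-1$ and $y_t$ by $y_t+e_t(z)$, and then truncates each coordinate to its interval. By Brouwer's theorem it has a fixed point $(z,y)$. There, a coordinate with a positive increment is at its upper bound, and one with a negative increment is zero.

If $\ell_i(y)>1$, then $z_i=\bar z$. Every team $t$ containing $i$ then has $d_i(t,z)\ge K$, so $e_t(z)<0$ and $y_t=0$. This contradicts $\ell_i(y)>1$. Hence $\ell_i(y)\le1$ for all $i$. It follows that $y_t<2$, and so $e_t(z)\le0$, for all $t$.

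Taking $t=\omega(i)$ gives $z_i\ge d_i(t,z)\ge u(t)>0$, so $\ell_i(y)\ge1$. Finally, $y_t>0$ implies $e_t(z)\ge0$.
\end{proof}

\begin{lemma}\label{lem:tight}
If $z\in\mathbb R_+^I$ satisfies $e_t(z)\le0$ for all teams, with equality on an allocation $\mu$, then $\mu$ is supported at $u$.
\end{lemma}

\begin{proof}
Put $s_i=d_i(\mu(i),z)\ge0$. Then (S1) holds, so $s_i<K$ and $z_i<K(r_i(\mu(i))+1)$. Let $t$ be as in (S2). If $i\in G(t)$, then $r_i(t)\ge r_i(\mu(i))+1$, so $d_i(t,z)=0$. Every other member has $r_i(t)=r_i(\mu(i))$, so $d_i(t,z)=s_i$. Thus $e_t(z)\le0$ is (S2).
\end{proof}

Let $\delta$ be the smallest positive difference between two values of the same firm's utility function, with $\delta=\infty$ if there is none.

\begin{lemma}\label{lem:loyal}
If $\sum_{w\in W}\max_t u_w(t)<\delta$, then every allocation supported at $u$ is in the loyal strong core.
\end{lemma}

\begin{proof}
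Suppose that $s$ supports $\mu$ and that $C$ loyally blocks $\mu$ via $\sigma$. Let $D$ consist of the firms in $C$ and the unaffected workers in $C$. Let $J$ be the union of the member sets of those teams of $\mu$ that meet $D$. Summing (S2) over $\sigma$, and then using $s\ge0$ and (S1), gives
\begin{equation}\label{eq:count}
\sum_{i\in C}u_i(\sigma(i))\le s(D)\le s(J)=\sum_{i\in J}u_i(\mu(i)).
\end{equation}
A firm in $J$ either belongs to $D$ or is the partner of an unaffected worker in $C$. By loyalty, $J\cap F=C\cap F$.

Suppose that some firm gains. The firms' terms on the left of \eqref{eq:count} then exceed those on the right by at least $\delta$. The workers' terms are positive on the left and total less than $\delta$ on the right. This contradicts \eqref{eq:count}.

So all firms in $C$ are unaffected. Consider a team of $\mu$ that meets $D$. If it has a firm, that firm is in $C$ and is unaffected. If it has none, it contains an unaffected worker in $C$. In both cases loyalty puts all its members in $C$. Hence $J\subseteq C$. Since $u$ is positive and some member of $C$ gains,
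\[
\sum_{i\in J}u_i(\mu(i))\le\sum_{i\in C}u_i(\mu(i))<\sum_{i\in C}u_i(\sigma(i)),
\]
which again contradicts \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(\textbf{Nonemptiness}) Take $u_F$ from the definition of TU-stability, and add constants to make it positive. Choose positive representations $u_W$ small enough for Lemma \ref{lem:loyal}. Take $(z,y)$ from Lemma \ref{lem:fixed} and define
\[
h_i(t)=u_i(t)-d_i(t,z).
\]
For a firm, $h_f$ differs from $u_f$ by a constant. For a worker, $d_w(t,z)$ is a weakly decreasing function of $r_w(t)$, so $h_w$ represents $\succsim_w$. By TU-stability, there are $\mu$ and $\pi$ satisfying \eqref{eq:TU} for $h$. Since $h(t)=e_t(z)$,
\[
\sum_{t\in\mu}e_t(z)=\pi(I)=\sum_{t\in T}y_t\,\pi(N(t))\ge\sum_{t\in T}y_t\,e_t(z)=0 .
\]
Every term on the left is nonpositive, so each is zero. By Lemmas \ref{lem:tight} and \ref{lem:loyal}, $\mu$ is in the loyal strong core.

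(\textbf{Efficiency and inclusions}) Every loyal block is a weak block. Every strong block is loyal, and so is every weak block by $I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:replica}]
Let $k_n$ be the least common multiple of the absolute values of the nonzero determinants of zero-one matrices of order at most $n$. Given $k$, choose a positive $u$ with $k\sum_w\max_tu_w(t)<\delta$, and take $z$ from Lemma \ref{lem:fixed}. The vectors $y$ that satisfy that lemma for this $z$ form a nonempty polytope. At a vertex, $ky$ is integral by Cramer's rule. Since $\ell_i(ky)=k$ for all $i$, the replica has an allocation with $ky_t$ copies of each team $t$. Give every copy of $i$ the utility function $u_i$ and the target $z_i$. Lemmas \ref{lem:tight} and \ref{lem:loyal}, applied to the replica, put this allocation in its loyal strong core.
\end{proof}

\section{Proof of Theorem \ref{thm:equiv}}

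Statement (c) implies (b) by inclusion. It implies (a) because the loyal strong core equals the strong core under strict preferences. Each of (a) and (b) implies that every market with strict preferences has a nonempty weak core. We show that this last property implies (d), and that (d) implies (c).

(\textbf{Obtaining (d)}) Fix a worth function $g$ and $\eta>0$, and let $L=\max g$. Let $\Lambda$ be a finite grid of mesh $\eta/3$ that covers $[0,L+\eta]$. It meets every interval $(x,x+\eta)$ with $x\in[0,L]$, and this remains true after small perturbations of its points. We construct a market with strict preferences in which each team $t$ divides $g(N(t))$ into payoffs, and higher payoffs are strictly preferred.

For a labor technology, create for every pair $(w,f)$ and every $\lambda\in\Lambda$ a contract with wage $\lambda-c_{wf}$. The worker's payoff is $\lambda$, and the firm's profit is the remainder of the group's worth. Perturb the numbers $\lambda$ separately for each contract. Each possible tie is a nontrivial affine equation in these numbers, so a generic perturbation makes preferences strict.

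For a coalition technology, designate one member of each feasible group with at least two members. Create a team for each way of giving the other members payoffs in $\Lambda$, and give the designated member the remainder. Break ties arbitrarily. In both constructions, being alone pays zero.

Let $\pi^\eta$ be the payoff vector of a weak core allocation. It is nonnegative, and $\pi^\eta(G)=g(G)$ for every group $G$ that forms. Hence $\pi^\eta\in[0,L]^I$. Suppose that $g(G)>\pi^\eta(G)+|I|\eta$ for a feasible group $G$. Then $G$ is not a singleton. Give each member $i$ other than the firm or designated member a payoff in $(\pi_i^\eta,\pi_i^\eta+\eta)$. The remaining member also gains, so this is a strong block, a contradiction. Therefore $\pi^\eta(G)\ge g(G)-|I|\eta$ for all feasible $G$.

Let $\eta\to0$ along a sequence on which the partition is constant and $\pi^\eta$ converges. The limit shows that $g$ has a nonempty core.

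(\textbf{(d) implies (c)}) We show that every market over the technology is TU-stable. Represent firms by their profits. Take any representations $u_W$, normalized so that $u_w(\omega(w))=0$.

There is a worth function $g$ that equals $\max\{u(t):N(t)=G\}$ on groups $G$ that have a team, and is negative on the other feasible groups. This is immediate for a coalition technology. For a labor technology, let $c_{wf}$ be the largest value of $w$'s utility minus the wage among the contracts between $w$ and $f$, and let it be sufficiently negative if there is no such contract.

By (d), $g$ has a core vector $\pi$ and an associated partition. The singleton constraints give $\pi\ge0$, so the partition uses no group of negative worth. Choosing a maximizing team for each of its groups gives \eqref{eq:TU}. Now apply Theorem \ref{thm:exist}. \qed

\section{Proof of Proposition \ref{prop:support}}

There are no firms, so by Lemma \ref{lem:loyal} every supported allocation is in the loyal strong core.

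For the converse, fix $\mu$ and build a digraph. Its nodes are the two-person teams of $\mu$ and one further node $0$. Let $[i]=\mu(i)$ if $i$ is matched, and $[i]=0$ otherwise. Complete each one-person team with a fictitious member from the other side, who is located at $0$ and never gains. An improving team with members $a\in A$ and $b\in B$ generates all arcs whose tail is $[a]$ or, if $a$ gains, $0$, and whose head is $[b]$ or, if $b$ gains, $0$. These arcs are \textbf{strict} if either member gains.

\emph{A cycle with a strict arc yields a loyal block.} Take a shortest such cycle, allowing loops. It is simple. The team on the arc leaving a nonzero node contains that node's $A$-agent, and the team on the entering arc contains its $B$-agent.

An $A$-agent $a$ can thus appear on two arcs only if he is a gainer on the arc leaving $0$ and $[a]\ne0$ is also on the cycle. In that case his team generates a strict arc from $[a]$ to the same head. This gives a shorter cycle that omits $0$, a contradiction. The argument for $B$ is symmetric. Hence the teams on the cycle are disjoint, and they form a weak block. If $i$ is an unaffected matched member, then $[i]$ is on the cycle, so his partner is in the coalition. The block is loyal.

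\emph{If there is no such cycle, then $\mu$ is supported.} Number the strongly connected components in topological order. This gives integers $x_P$ on the nodes that weakly increase along all arcs and strictly increase along strict arcs. Shift them so that $x_0=0$. Put $\tau_a=-x_{[a]}$ for $a\in A$ and $\tau_b=x_{[b]}$ for $b\in B$. Choose a positive representation with
\[
u_i(\mu(i))=\max\{0,-\tau_i\}+\tfrac14,\qquad \max_tu_i(t)\le\max\{0,-\tau_i\}+\tfrac12,
\]
and let $s_i=u_i(\mu(i))+\tau_i\ge0$. The $\tau_i$ sum to zero on each team of $\mu$, which gives (S1).

Let $t$ be improving. If no member gains, its arc gives $\tau(N(t))\ge0$, which is (S2). Its real members cannot all gain, since that would create a strict loop at $0$. In the remaining case, $t$ has a gainer $i$ and an unaffected real member $j$. Its strict arcs give $\tau_j\ge1+\max\{0,-\tau_i\}>u_i(t)$. Hence $s_j=u_j(t)+\tau_j>u(t)$, which is (S2).

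So $\mu$ is in the loyal strong core exactly when no cycle has a strict arc, and in that case it is supported. A shortest such cycle can be found by breadth-first search from the head of each strict arc. \qed

\section{Proof of Proposition \ref{prop:tight}}

Suppose that $\mu$ is in the loyal strong core but has a weak block, by $C$ via $\sigma$, that $p$ admits. Delete from $C$ the unaffected agents who are single under $\sigma$ and have a $\mu$-partner outside $C$. None of them is the $\mu$-partner of a member of $C$. What remains is a weak block, and it cannot be loyal. Hence some unaffected $i\in C$ has a $\mu$-partner $j\notin C$ and a $\sigma$-partner $k\in C$. Agent $i$ is indifferent between $j$ and $k$. He weakly prefers them to being alone, since $\mu$ is in the weak core.

Construct another market on the same agents. Agent $i$ keeps his preference. Agents $j$ and $k$ strictly rank $i$ first and being alone second. Everyone else strictly ranks being alone first. Since strong blocks are always admitted, the only candidates for the $p$-core are the allocation with the single pair $ij$, the one with the single pair $ik$, and the one with no pair.

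The first is blocked by $C$, with $i$ and $k$ paired and its other members alone. Indeed, $k$ gains, $i$ is admitted as before, and the others are admitted by regularity. Exchanging the labels $j$ and $k$ leaves the preference of $i$ unchanged, so the second allocation is blocked as well. The third is Pareto dominated by the first, and regularity admits every block by $I$. Thus the $p$-core of the new market is empty, a contradiction. \qed

\section{Proof of Proposition \ref{prop:paths}}

\begin{lemma}\label{lem:chain}
Let $t_0$ be a live team whose $A$-member $a_0$ strictly prefers it to $\mu(a_0)$. In polynomial time one can find a loyal block that either contains no single $A$-agent, or assigns $t_0$ to $a_0$ and contains no other single $A$-agent.
\end{lemma}

\begin{proof}
Call an improving team \emph{terminal} if it has no $B$-member, or its $B$-member is single or gains. When $b$ is deleted in the computation of $Z(\mu)$, record an improving team of his partner that is not absorbed at that time. That team is terminal, or its $B$-member is unaffected and was deleted earlier. Likewise, $t_0$ is terminal or has an unaffected $B$-member who was deleted.

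Following the records gives teams $t_0,\dots,t_m$, with $t_m$ terminal. For $j<m$, the $B$-members $b_j$ of $t_j$ are distinct, matched and unaffected, and the $A$-member $a_{j+1}$ of $t_{j+1}$ is the partner of $b_j$.

If $a_0=a_j$ for some $j\ge1$, use $t_0,\dots,t_{j-1}$. Otherwise, if $t_m$ contains some $b_j$ with $j<m$, then $b_j$ gains in $t_m$; use $t_{j+1},\dots,t_m$. In both cases the teams are disjoint, they contain a gainer, and their members form a union of pairs of $\mu$. In the remaining case, use all the teams. They are disjoint, $a_0$ gains, and every unaffected matched member has his partner in the coalition.
\end{proof}

Let $\alpha$ and $\beta$ be the sums of the ranks $r_i(\mu(i))$ over $A$ and over $B$. Both are integers between $0$ and $|T|$. Call $\mu$ \textbf{guarded} if case 1 of the algorithm does not apply.

\emph{Before a guarded allocation is reached.} The block contains no single $A$-agent, so the set of matched $A$-agents does not grow. If it does not shrink, no $A$-agent is abandoned, and $\alpha$ does not fall. If moreover no $A$-agent gains, nobody is abandoned and $\beta$ rises. So the triple consisting of minus the number of matched $A$-agents, $\alpha$, and $\beta$ rises lexicographically. There are $O(|I|\,|T|^2)$ such steps.

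\emph{Steps from a guarded allocation.} Let $\mu$ be guarded and let $\mu'$ be the next allocation. Let $Z'$ consist of the members of $Z(\mu)$ who neither gain nor are abandoned. If $b\in Z'$, then by loyalty his $\mu$-partner $a$ is not abandoned. So $\mu'(a)$ is improving at $\mu$. It is therefore absorbed by $Z(\mu)$, and its $B$-member lies in $Z'$. By counting, $Z'$ has the same set of partners under $\mu$ and $\mu'$.

Now let $a$ be a matched $A$-agent who gains. As $\mu$ is guarded, $\mu'(a)$ is absorbed by $Z(\mu)$, so its $B$-member lies in $Z'$. Then the $\mu$-partner of $a$ also lies in $Z'$. Hence no $B$-agent is abandoned, and none is worse off. If no $B$-agent gains, nobody is abandoned and $\alpha$ rises. So $(\beta,\alpha)$ rises lexicographically.

It remains to show that $\mu'$ is guarded. Let $a\in A$ be matched under $\mu'$, and let $t$ be a team of his that is improving at $\mu'$. Neither $a$ nor any $B$-agent is worse off, so $t$ is improving at $\mu$. Suppose that $Z(\mu)$ absorbs $t$ at $\mu$, and let $b$ be its $B$-member. Then
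\[
\mu(b)\sim_b t\succsim_b\mu'(b)\succsim_b\mu(b),
\]
so $b\in Z'$ and $Z'$ absorbs $t$ at $\mu'$. Applied to the partners of $Z'$, this shows that $Z'$ is closed at $\mu'$. Hence $Z'\subseteq Z(\mu')$.

Finally, suppose that $t\succ_a\mu'(a)$. We claim that $t$ is not live at $\mu$. If $a$ is matched under $\mu$, this holds because $\mu$ is guarded. If $a$ is single and case 2 applies, it holds because he received a best live team. If case 3 applies, it holds because no $A$-agent strictly prefers a live team. So $Z(\mu)$ absorbs $t$ at $\mu$, and by the previous paragraph $t$ is not live at $\mu'$. Thus $\mu'$ is guarded.

There are therefore $O(|T|^2)$ further steps. Each step takes polynomial time by Lemma \ref{lem:chain} and Proposition \ref{prop:support}, and the algorithm stops only when no loyal block exists. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

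Ackermann, H., P. Goldberg, V. Mirrokni, H. R\"oglin and B. V\"ocking (2011). Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing} 40.

Baldwin, E., R. Jagadeesan, P. Klemperer and A. Teytelboym (2023). The equilibrium existence duality. \emph{Journal of Political Economy} 131.

Baldwin, E. and P. Klemperer (2019). Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica} 87.

Boros, E., V. Gurvich and A. Vasin (1997). Stable families of coalitions and normal hypergraphs. \emph{Mathematical Social Sciences} 34.

Braverman, M., J. Liu, E. Xue and C. Zhou (2026). Stronger core results with multidimensional prices. arXiv:2603.17862.

Danilov, V., G. Koshevoy and K. Murota (2001). Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Mathematical Social Sciences} 41.

Demange, G. (2004). On group stability in hierarchies and networks. \emph{Journal of Political Economy} 112.

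Demuynck, T., P. J.-J. Herings, R. Saulle and C. Seel (2019). The myopic stable set for social environments. \emph{Econometrica} 87.

Domani\c{c}, N. O., C.-K. Lam and C. G. Plaxton (2017). Group strategyproof Pareto-stable marriage with indifferences via the generalized assignment game. \emph{Symposium on Algorithmic Game Theory}.

Erdil, A. and H. Ergin (2017). Two-sided matching with indifferences. \emph{Journal of Economic Theory} 171.

Gale, D. and L. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69.

Huang, C. (2023). Stable matching: an integer programming approach. \emph{Theoretical Economics} 18.

Kaneko, M. and M. Wooders (1982). Cores of partitioning games. \emph{Mathematical Social Sciences} 3.

Kawase, Y. and R. Sato (2026). A weakly group strategy-proof and Pareto-stable matching mechanism with two-sided indifferences under gross substitutes. arXiv:2610.30807.

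Kelso, A. and V. Crawford (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50.

Konovalov, A. (2005). The core of an economy with satiation. \emph{Economic Theory} 25.

Le Breton, M., G. Owen and S. Weber (1992). Strongly balanced cooperative games. \emph{International Journal of Game Theory} 20.

Roth, A. and J. Vande Vate (1990). Random paths to stability in two-sided matching. \emph{Econometrica} 58.

Scarf, H. (1967). The core of an $N$ person game. \emph{Econometrica} 35.

Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1.

Shapley, L. and M. Shubik (1971). The assignment game I: the core. \emph{International Journal of Game Theory} 1.

Sotomayor, M. (2011). The Pareto-stability concept is a natural solution concept for discrete matching markets with indifferences. \emph{International Journal of Game Theory} 40.

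Sun, N. and Z. Yang (2006). Equilibria and indivisibilities: gross substitutes and complements. \emph{Econometrica} 74.

Sung, S.-C. and D. Dimitrov (2007). On myopic stability concepts for hedonic games. \emph{Theory and Decision} 62.

Zhang, J. (2025). Rectified strong core in Shapley-Scarf housing markets with indifferences. arXiv preprint.

}
\end{document}
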